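# Lower Semicontinuity in Place of Calmness for $\mathcal H_k^0$-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function on $\mathbb R^n$ is $\mathcal H_k$-convex if it is an upper envelope of functions of the form "minimum of $k$ linear functions plus a constant". It is $\mathcal H_k^0$-convex if, for each point, the $k$ linear functions can be required to agree at that point. Ginchev characterized the latter property by global calmness and asked for a characterization by lower semicontinuity when the domain is unbounded. For every function and every $1\le k\le n$ we give a characterization with no calmness condition. It uses finitely many partial minimizations and lower semicontinuous hulls, followed by a convex hull on a subspace. For $k=n$ we obtain an explicit answer to Ginchev's question. In particular, a function finite at the origin is $\mathcal H_n^0$-convex exactly when it is lower semicontinuous, convex along lines through the origin, and uniformly lower semicontinuous on those of them on which it is affine. We also prove that an $\mathcal H_k$-convex function which is convex along these lines and Lipschitz near the origin is $\mathcal H_r^0$-convex for $r=\min(2k-1,n)$, and that this $r$ is optimal.

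**Key words:** *abstract convexity,* min-*type functions, horizon function, uniform lower semicontinuity, convexity along lines*

**Mathematics Subject Classification:** *49J52, 49N15, 52A01*

## 1 Introduction

Abstract convex analysis studies upper envelopes of families of elementary functions. A basic family on $\mathbb R^n$ is $\mathcal H_k$, formed by the minima of $k$ linear functions with a constant added. A function finite at the origin is $\mathcal H_{n+1}$-convex if and only if it is lower semicontinuous (lsc) and convex along rays; see Rubinov [9]. Min-type functions were studied further by Shveidel [10], [11], and the case $k=n$ by Crespi, Ginchev, Rocca and Rubinov [3], [4]. The refinement called $\mathcal H_n^0$-convexity comes from [3], where it is established for globally calm positively homogeneous functions that are convex along lines.

The closest earlier work is that of Ginchev [6]. Its main result, Theorem 3.1, characterizes $\mathcal H_k^0$-convexity at a point for $1\le k\le n$. The criterion asks for a subspace and a subgradient such that a modification of the function is globally calm, uniformly along the subspace. Ginchev shows that lower semicontinuity can replace calmness when the domain is bounded [6, Theorem 4.6], but not in general [6, Example 4.2]. He leaves open the characterization of $\mathcal H_n^0$-convexity by lower semicontinuity for unbounded domains [6, Section 5]. He also points out that his necessary conditions need not hold for $\mathcal H_k$-convex functions.

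Our main result, Theorem 3.1 in Section 3, removes calmness from the characterization for all $1\le k\le n$, with no assumption on the function. To each subspace $L$ it attaches a reduced lsc function, computed in $\dim L+1$ steps, and it expresses the $\mathcal H_k^0$-envelope through the convex hulls of these functions. The iteration is modelled on the facial reduction of Borwein and Wolkowicz [2]. The convex hull formula is of the kind proved for epi-pointed functions by Benoist and Hiriart-Urruty [1].

Section 4 solves the open problem. Theorem 4.3 treats arbitrary functions. Theorem 4.4 shows that, when the function is finite at the origin, a condition beyond lower semicontinuity and convexity along lines is needed only on the lines where the function is affine. An example shows that the analogous assertion fails whenever $1<k<n$.

Section 5 extends the necessary conditions to $\mathcal H_k$-convex functions that are convex along lines and Lipschitz near the origin. For them the conditions hold with $\min(2k-1,n)$ in place of $k$, and in general with no smaller number. Section 6 contains some comments.

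## 2 Preliminaries

Put $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$. Throughout, $1\le k\le n$. The set $\mathcal H_k$ consists of the functions
$$h(x)=\min_{1\le i\le k}\langle l^i,x\rangle+b,\qquad l^i\in\mathbb R^n,\ b\in\mathbb R.$$
The subset $\mathcal H_k^0(x^0)$ is obtained by requiring $\langle l^1,x^0\rangle=\dots=\langle l^k,x^0\rangle$. For $f:\mathbb R^n\to\mathbb R_{+\infty}$ let $\operatorname{supp}(f,H)=\{h\in H\mid h\le f\}$.

The function $f$ is *$\mathcal H_k$-convex* if it is the pointwise supremum of $\operatorname{supp}(f,\mathcal H_k)$. It is *$\mathcal H_k^0$-convex at $x^0$* if
$$f(x^0)=\sup\{h(x^0)\mid h\in\operatorname{supp}(f,\mathcal H_k^0(x^0))\},$$
and *$\mathcal H_k^0$-convex* if this holds at every point. These properties persist when $k$ is increased or an affine function is added to $f$.

We call $f$ *convex along lines* (CAL) if it is convex on each line through the origin, and *convex along rays* (CAR) if it is convex on each closed ray from the origin. Following [6], $f$ is *uniformly lsc* on $S\subset\operatorname{dom}f$ if for each $\varepsilon>0$ there is $\delta>0$ such that $f(y)>f(x)-\varepsilon$ whenever $x\in S$, $y\in\mathbb R^n$ and $\|y-x\|<\delta$.

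For $g:\mathbb R^n\to[-\infty,+\infty]$ we write $\operatorname{cl}g$ for the greatest lsc minorant. We call $g$ *tempered* if $g\ge-K(1+\|\cdot\|)$ for some $K\ge 0$. The *horizon function* (compare [8]) is
$$g^\infty(d)=\liminf_{t\to+\infty,\ d'\to d}\frac{g(td')}{t}\quad(d\ne0),\qquad g^\infty(0)=0.$$
If $g$ is tempered, then $g^\infty$ is positively homogeneous, lsc, and bounded below by $-K\|\cdot\|$.

For a linear subspace $L$, let $P_L$ be the orthogonal projection onto $L$ and $d_L$ the distance to $L$. Denote by $\mathcal A_L(g)$ the set of affine functions $a$ on $\mathbb R^n$ such that
$$a-Cd_L\le g\quad\text{on }\mathbb R^n\text{ for some }C\ge0.$$
For $x\in L$ put
$$E_Lg(x)=\sup\{a(x)\mid a\in\mathcal A_L(g)\},$$
with $\sup\emptyset=-\infty$. If $L'\subset L$, then $\mathcal A_L(g)\subset\mathcal A_{L'}(g)$. Let $\mathcal G_k(x^0)$ be the set of subspaces of codimension $k-1$ that contain $x^0$.

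The next proposition is Theorem 3.1 of [6] in a form convenient here. We include the argument, which is Ginchev's.

**Proposition 2.1.** *For $f:\mathbb R^n\to\mathbb R_{+\infty}$ and $x^0\in\mathbb R^n$,*
$$\sup\{h(x^0)\mid h\in\operatorname{supp}(f,\mathcal H_k^0(x^0))\}=\sup_{L\in\mathcal G_k(x^0)}E_Lf(x^0).$$

*Proof.* Let $h=\min_i\langle l^i,\cdot\rangle+b$ belong to the support set. Choose $L\in\mathcal G_k(x^0)$ on which all the $l^i$ agree. Then $a=\langle l^1,\cdot\rangle+b$ satisfies $a(x^0)=h(x^0)$ and $a-\max_i\|l^i-l^1\|\,d_L\le h\le f$.

Conversely, let $L\in\mathcal G_k(x^0)$ and $a-Cd_L\le f$. Choose $v^1,\dots,v^k\in L^\perp$ whose convex hull contains the unit ball of $L^\perp$. Then $\min_i\langle v^i,\cdot\rangle\le-d_L$. Hence $h=a+C\min_i\langle v^i,\cdot\rangle$ belongs to the support set, and $h(x^0)=a(x^0)$. □

## 3 $\mathcal H_k^0$-convexity at a Point

Fix a subspace $L$. For $g:\mathbb R^n\to[-\infty,+\infty]$ consider the convex set
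$$D_L(g)=\{\zeta\in L\mid\langle\zeta,d\rangle\le g^\infty(d)\text{ for all }d\in L\}.$$
If $g$ is not tempered or $D_L(g)$ is empty, put $R_Lg\equiv-\infty$. Otherwise put
$$N_L(g)=L\cap\big(D_L(g)-D_L(g)\big)^\perp,\qquad R_Lg=\operatorname{cl}\Big[x\mapsto\inf_{z\in N_L(g)}\big(g(x+z)-\langle\zeta,z\rangle\big)\Big],$$
where $\zeta\in D_L(g)$. The choice of $\zeta$ does not matter, because all elements of $D_L(g)$ define the same functional on $N_L(g)$. The *reduction of $f$ along $L$* is the iterate
$$f_L=R_L^{\,\dim L+1}(\operatorname{cl}f).$$

For tempered $g$ and $x\in L$ define
$$J_Lg(x)=\inf\Big\{\sum_i\lambda_i\,g(y^i)+\sum_jg^\infty(d^j)\Big\},$$
where the infimum runs over all finite representations
$$x=\sum_i\lambda_iy^i+\sum_jd^j,\qquad y^i,d^j\in L,\quad\lambda_i>0,\quad\sum_i\lambda_i=1.\tag{3.1}$$
For $g\equiv-\infty$ put $J_Lg\equiv-\infty$. Proposition 3.2 below shows that $f_L$ always falls under one of these two cases.

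**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be arbitrary. Then $E_Lf=J_Lf_L$ on every subspace $L$. Consequently, for $1\le k\le n$ and $x^0\in\mathbb R^n$,*
$$\sup\{h(x^0)\mid h\in\operatorname{supp}(f,\mathcal H_k^0(x^0))\}=\sup_{L\in\mathcal G_k(x^0)}J_Lf_L(x^0).$$
*In particular, $f$ is $\mathcal H_k^0$-convex at $x^0$ if and only if for each real $c<f(x^0)$ there is an $(n+1-k)$-dimensional subspace $L\ni x^0$ with $J_Lf_L(x^0)\ge c$.*

The proof rests on two propositions. The first says that the reduction loses no minorants and has stabilized after the stated number of steps.

**Proposition 3.2.** *We have $\mathcal A_L(f_L)=\mathcal A_L(f)$. If $f_L\not\equiv-\infty$, then $g=f_L$ is lsc and tempered, $D_L(g)\ne\emptyset$, and*
$$g(x+z)=g(x)+\langle\zeta,z\rangle\qquad\text{for }x\in\mathbb R^n,\ z\in N_L(g),\ \zeta\in D_L(g).\tag{3.2}$$

*Proof.* The functions $a-Cd_L$ are continuous, so $\mathcal A_L(\operatorname{cl}f)=\mathcal A_L(f)$. We show that $\mathcal A_L(R_Lg)=\mathcal A_L(g)$ for every $g$. One inclusion follows from $R_Lg\le g$.

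For the other, let $a-Cd_L\le g$, where $a$ has gradient $\xi$. Then $g$ is tempered and $P_L\xi\in D_L(g)$. For $z\in N_L(g)$ we have
$$g(x+z)-\langle P_L\xi,z\rangle\ge a(x)-Cd_L(x).$$
Taking the infimum over $z$ and then the lsc hull gives $R_Lg\ge a-Cd_L$.

Now put $m=\dim L$, $g_0=\operatorname{cl}f$ and $g_{j+1}=R_Lg_j$, and suppose $g_{m+1}\not\equiv-\infty$. Then $g_0,\dots,g_m$ are tempered, and the corresponding sets $D_j=D_L(g_j)$ are nonempty. The functions $g_j$ decrease, hence so do the sets $D_j$. Writing $N_j=N_L(g_j)$, we obtain
$$\{0\}=:N_{-1}\subset N_0\subset\dots\subset N_m\subset L.$$
By counting dimensions, $N_j=N_{j-1}$ for some $0\le j\le m$.

If $j\ge1$, the construction gives $g_j(x+z)=g_j(x)+\langle\zeta,z\rangle$ for $z\in N_{j-1}=N_j$ and $\zeta\in D_{j-1}\supset D_j$. Thus $g_j$ satisfies (3.2). If $j=0$, then (3.2) is trivial for $g_j$. Since $g_j$ is lsc, it follows that $R_Lg_j=g_j$, and so $f_L=g_j$. □

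The second proposition treats the case in which no reduction is needed. For $L=\mathbb R^n$ it is the closed convex hull formula of [1].

**Proposition 3.3.** *Let $g$ be lsc and tempered. Then $E_Lg\le J_Lg$. Equality holds if there is $\zeta$ with $g^\infty(d)>\langle\zeta,d\rangle$ for all $d\in L\setminus\{0\}$.*

*Proof.* If $a\in\mathcal A_L(g)$, then on $L$ the function $a$ is at most $g$ and its linear part is at most $g^\infty$. Evaluating $a$ on (3.1) gives $a\le J_Lg$. This proves the inequality.

Assume now that $\zeta$ exists. Both $E_L$ and $J_L$ commute with the addition of affine functions, so we may take $\zeta=0$. Then $g|_L$ is positive outside a ball, since otherwise $g^\infty(d)\le0$ for some unit vector $d\in L$. As $g$ is tempered, we may add a constant and assume $g>0$ on $L$.

Define $G$ on $\mathbb R^n\times[0,\infty)$ by
$$G(y,\lambda)=\lambda g(y/\lambda)\quad(\lambda>0),\qquad G(y,0)=g^\infty(y).$$
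This function is positively homogeneous and satisfies $G(y,\lambda)\ge-K(\lambda+\|y\|)$. It is also lsc. For $\lambda>0$ this follows from the lower semicontinuity of $g$, at the origin from the lower bound, and at the remaining points from the definition and lower semicontinuity of $g^\infty$.

Let $Q=L\times[0,\infty)$. Since $G>0$ on $Q\setminus\{0\}$, compactness gives $\rho>0$ with $G(w)\ge\rho\|w\|$ on $Q$. Consider the closed cone
$$\Gamma=\{(w,s)\in Q\times\mathbb R\mid G(w)\le s\}.$$
By Carathéodory's theorem, each element of $\operatorname{conv}\Gamma$ is a sum of $\dim L+2$ elements of $\Gamma$. Because $s\ge\rho\|w\|$ on $\Gamma$, the summands stay bounded when the sums do. Hence $\operatorname{conv}\Gamma$ is closed. It is therefore the epigraph of a nonnegative lsc sublinear function $\Psi$ on $L\times\mathbb R$, and $\Psi(x,1)=J_Lg(x)$ by (3.1).

Let $x\in L$ and $c<J_Lg(x)$. As $\Psi$ is the supremum of its linear minorants, there is a linear function $A$ with $A\le G$ on $Q$ and $A(x,1)>c$. Multiply $A$ by a number slightly less than $1$. This preserves $A(x,1)>c$ and, since $G$ is positive, gives $A<G$ on $Q\setminus\{0\}$. Extend $A$ linearly to $\mathbb R^n\times\mathbb R$.

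Let $S$ be the set of unit vectors in $\mathbb R^n\times[0,\infty)$. The set $\{w\in S\mid G(w)\le A(w)\}$ is compact and does not meet $Q$. Hence there is $\delta>0$ with $d_L(y)\ge\delta$ at all its points $(y,\lambda)$. Also $A-G\le M$ on $S$ for some $M>0$. Consequently
$$G(y,\lambda)\ge A(y,\lambda)-(M/\delta)\,d_L(y)$$
on $S$, and by homogeneity on $\mathbb R^n\times[0,\infty)$. Taking $\lambda=1$ gives $A(\cdot,1)\in\mathcal A_L(g)$, so $E_Lg(x)>c$. □

*Proof of Theorem 3.1.* By Propositions 2.1 and 3.2 it suffices to prove $E_Lg=J_Lg$ for $g=f_L$. This is clear if $g\equiv-\infty$. Otherwise $E_Lg\le J_Lg$ by Proposition 3.3, and we prove the reverse inequality.

Subtracting a linear function from $g$, we may assume that $0$ lies in the relative interior of $D=D_L(g)$. Put $N=N_L(g)$, $L'=\operatorname{span}D$ and $\Pi=P_{N^\perp}$. Then $L$ is the orthogonal sum of $L'$ and $N$, and $g=g\circ\Pi$ by (3.2). The set $D$ contains a neighbourhood of $0$ in $L'$, so $g^\infty>0$ on $L'\setminus\{0\}$. Proposition 3.3 gives $E_{L'}g=J_{L'}g$.

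Let $x\in L$ and $c<J_Lg(x)$. Given a representation (3.1) of $\Pi x$ in $L'$, translate its points $y^i$ by $x-\Pi x\in N$. The result is a representation of $x$ in $L$ with the same value. Thus $J_{L'}g(\Pi x)>c$, and there are an affine $a$ and $C\ge0$ with $a(\Pi x)>c$ and $a-Cd_{L'}\le g$. For every $y\in\mathbb R^n$,
$$g(y)=g(\Pi y)\ge a(\Pi y)-Cd_{L'}(\Pi y)=a(\Pi y)-Cd_L(y).$$
Hence $a\circ\Pi\in\mathcal A_L(g)$ and $E_Lg(x)>c$. □

The following special case contains Theorem 4.6 of [6], since a function with bounded domain satisfies its growth hypothesis.

**Corollary 3.4.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be lsc, with $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Then $f$ is $\mathcal H_k^0$-convex at $x^0$ if and only if*
$$f(x^0)=\sup_{L\in\mathcal G_k(x^0)}\operatorname{conv}(f|_L)(x^0).$$

*Proof.* The function is bounded below, and $f^\infty=+\infty$ off the origin. Hence $D_L(f)=L$, $f_L=f$ and $J_Lf=\operatorname{conv}(f|_L)$. □

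In general the identity $E_Lf=J_Lf_L$ can require $\dim L$ partial minimizations.

**Example 3.5.** Let $m\ge1$, $n=m+1$ and $L=\mathbb R^m\times\{0\}$. Let $f$ be the indicator function, with values $0$ and $+\infty$, of the closed set
$$\{(\pm t^m,\pm t^{m-1},\dots,\pm t,1/t)\mid t\ge1\},$$
where the signs are independent. By induction, for $j<m$ the function $R_L^jf$ is the indicator of
$$\mathbb R^j\times\{(\pm t^{m-j},\dots,\pm t,1/t)\mid t\ge1\}.$$
Indeed, the horizon function of this indicator is the indicator of $\mathbb R^{j+1}\times\{0\}$, so the next minimization is along that subspace. Finally $R_L^mf$ is the indicator of $\mathbb R^m\times[0,1]$. Thus $J_L(R_L^jf)\equiv+\infty$ for every $j<m$, whereas $E_Lf\equiv0$.

## 4 $\mathcal H_n^0$-convexity and Lower Semicontinuity

Convexity along rays lets us deduce global estimates from local ones.

**Proposition 4.1.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be lsc and CAR, with $f(0)<+\infty$, and let $L$ be a subspace.*

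(a) *If $f$ is bounded below on $\{d_L\le\delta\}$ for some $\delta>0$, then $f\ge-K(1+d_L)$ for some $K$. In particular, $f$ is always tempered.*

(b) *For $d\ne0$,*
$$f^\infty(d)=\sup_{t>0}\frac{f(td)-f(0)}t=\lim_{t\to+\infty}\frac{f(td)}t.$$

(c) *Let $f$ be Lipschitz on a closed ball $B$ centred at $0$. If $a$ is affine, $a(0)=f(0)$, and $a\le f$ on $L\cap B$, then $a\in\mathcal A_L(f)$.*

*Proof.* We may assume $f(0)=0$. Then
$$f(sx)\ge sf(x)\qquad\text{for }s\ge1.\tag{4.1}$$

(a) If $d_L(y)>\delta$, apply (4.1) with $s=d_L(y)/\delta$ and $x=y/s$. For the last assertion take $L=\{0\}$, noting that an lsc function is bounded below on the unit ball.

(b) For $t\ge\tau>0$ we have $f(td')/t\ge f(\tau d')/\tau$. Lower semicontinuity gives $f^\infty(d)\ge f(\tau d)/\tau$. The right side is nondecreasing in $\tau$, and its limit is at least $f^\infty(d)$ by definition.

(c) Let $C$ be a Lipschitz constant of $g=f-a$ on $B$. For $x\in B$ we have $g(x)\ge g(P_Lx)-Cd_L(x)\ge-Cd_L(x)$. Inequality (4.1), applied to $g$, extends this estimate to $\mathbb R^n$. □

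For such functions the growth hypothesis of Corollary 3.4 can be weakened.

**Corollary 4.2.** *Let $f$ be lsc and CAR, let $f(0)<+\infty$, and suppose that $\{x\mid f(x)\le f(0)\}$ is bounded. Then $f$ is $\mathcal H_k^0$-convex at $x^0$ if and only if*
$$f(x^0)=\sup_{L\in\mathcal G_k(x^0)}\operatorname{cl}\operatorname{conv}(f|_L)(x^0).$$

*Proof.* By Proposition 4.1, $f$ is tempered and $f^\infty>0$ off the origin. Hence $f$ is bounded below, and $E_Lf=J_Lf$ by Proposition 3.3. By Proposition 4.1(b), the linear part of an affine minorant of $f|_L$ is at most $f^\infty$ on $L$. Therefore $E_Lf\le\operatorname{cl}\operatorname{conv}(f|_L)\le J_Lf$, and Proposition 2.1 applies. □

We turn to $k=n$, where the subspaces are lines. The next theorem places no restriction on the domain.

**Theorem 4.3.** *A function $f:\mathbb R^n\to\mathbb R_{+\infty}$ is $\mathcal H_n^0$-convex if and only if it is lsc, CAL and tempered, and every unit vector $e$ satisfies the following conditions.*

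(i) *$f^\infty(e)+f^\infty(-e)\ge0$. If the line $\mathbb Re$ meets $\operatorname{dom}f$, then $f^\infty(e)=\lim_{t\to+\infty}f(te)/t$.*

(ii) *If $f^\infty(e)+f^\infty(-e)=0$, then the function*
$$\mu_e(u)=\inf_{t\in\mathbb R}\big(f(u+te)-tf^\infty(e)\big),\qquad u\in e^\perp,$$
*is tempered and is lsc at $0$.*

*Proof.* Write $L=\mathbb Re$.

*Necessity.* As an upper envelope of functions from $\mathcal H_n$, the function $f$ is lsc and tempered. By Proposition 2.1 it agrees on $L\setminus\{0\}$ with the convex function $\psi=E_Lf\le f|_L$. In particular, $\mathcal A_L(f)\ne\emptyset$.

If $f\equiv+\infty$ on $L\setminus\{0\}$, then $f|_L$ is convex. Otherwise take $y\in L\setminus\{0\}$ with $f(y)<+\infty$. Then
$$f(0)\le\liminf_{t\downarrow0}f(ty)=\liminf_{t\downarrow0}\psi(ty)\le\psi(0),$$
so $f|_L=\psi$. Thus $f$ is CAL.

Every $a\in\mathcal A_L(f)$ satisfies
$$-f^\infty(-e)\le a(e)-a(0)\le f^\infty(e).\tag{4.2}$$
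This gives the inequality in (i). Let $f(t_0e)<+\infty$ and $t>\max(t_0,0)$. Using (4.2) and taking the supremum over $a$, we get $f(te)\le f(t_0e)+(t-t_0)f^\infty(e)$. Hence $\limsup_{t\to+\infty}f(te)/t\le f^\infty(e)$. The corresponding lower limit is at least $f^\infty(e)$ by definition, which proves (i).

In case (ii), equality holds throughout (4.2). So $a-Cd_L\le f$ implies $\mu_e(u)\ge a(u)-C\|u\|$. Therefore $\mu_e$ is tempered, and
$$\liminf_{u\to0}\mu_e(u)\ge\sup_{a\in\mathcal A_L(f)}a(0)=f(e)-f^\infty(e)\ge\mu_e(0).$$

*Sufficiency.* By Proposition 2.1 it is enough to show that $E_Lf\ge f$ on each line $L$.

Suppose first that $f^\infty(e)+f^\infty(-e)>0$. Choose a real $\sigma$ strictly between $-f^\infty(-e)$ and $f^\infty(e)$. Proposition 3.3 with $\zeta=\sigma e$ gives $E_Lf=J_Lf$. If $L$ misses $\operatorname{dom}f$, then $J_Lf\equiv+\infty$. Otherwise $f|_L$ is the supremum of its affine minorants. By (i), applied to $\pm e$, their linear parts are at most $f^\infty$ on $L$. Hence $J_Lf\ge f$ on $L$.

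Suppose now that the sum is zero, and put $\sigma=f^\infty(e)$. The function $t\mapsto f(te)-\sigma t$ is either identically $+\infty$ or, by (i), convex with both asymptotic slopes zero. In either case it is constant, so $\mu_e(0)=f(0)$.

Let $c<f(0)$. By (ii), $\mu_e$ is tempered and exceeds $c$ near $0$. Hence $\mu_e\ge c-C\|\cdot\|$ for large $C$, which means that $c+\sigma\langle e,\cdot\rangle\in\mathcal A_L(f)$. Letting $c\uparrow f(0)$ completes the proof. □

When $f(0)$ is finite, most of these conditions hold automatically.

**Theorem 4.4.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ and $f(0)<+\infty$. Then $f$ is $\mathcal H_n^0$-convex if and only if it is lsc, CAL, and uniformly lsc on every line through the origin on which it is affine. The last condition may be omitted if $f$ is Lipschitz near the origin.*

*Proof.* By Theorem 4.3 we may assume that $f$ is lsc and CAL. Proposition 4.1 shows that $f$ is tempered and that $f^\infty(\pm e)$ are the radial limits. By convexity on $L=\mathbb Re$, their sum is nonnegative, and it vanishes exactly when $f|_L$ is affine. So only condition (ii) on these lines remains.

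Fix such a line. Subtracting an affine function, we may assume $f=0$ on $L$. Then lower semicontinuity of $\mu_e$ at $0$ and uniform lower semicontinuity of $f$ on $L$ say the same thing: for each $\varepsilon>0$ there is $\delta>0$ with $f\ge-\varepsilon$ on $\{d_L\le\delta\}$. By Proposition 4.1(a), this property also makes $\mu_e$ tempered.

If $f$ is Lipschitz near the origin, Proposition 4.1(c) gives $f\ge-Cd_L$, so the property holds. □

For $1<k<n$ one might try to replace the lines by subspaces $L\in\mathcal G_k(x^0)$ with $\operatorname{conv}(f|_L)(x^0)=f(x^0)$, as in [6, Theorem 4.6]. The resulting assertion is false for every such $k$.

**Example 4.5.** Let $n\ge3$. For each positive integer $q$ choose a finite $1/q$-net in the sphere of radius $q$ about the origin of $\mathbb R^{n-1}$. Enumerate the union of these nets as $z^1,z^2,\dots$ Since $\|z^j\|\to\infty$, the cone
$$Z=\{x\mid x_n\le0\}\cup\bigcup_j\{t(z^j,1)\mid t\ge0\}$$
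is closed. Put $f=0$ on $Z$ and $f(x)=x_n$ elsewhere. This function is finite, nonnegative, positively homogeneous and lsc, and it is CAL. If it is affine on a line through the origin, then it vanishes there and is uniformly lsc there.

Every $x^0$ lies in a hyperplane $L$ through the origin with $\operatorname{conv}(f|_L)(x^0)=f(x^0)$. For $x^0\in Z$ this follows from $f\ge0$. For $x^0\notin Z$, no vector $(z^j,1)$ is a multiple of $x^0$, so $L$ can be chosen to avoid all these countably many vectors. Then $f(x)=\max(x_n,0)$ on $L$, and this function is convex. The equality at $x^0$ passes to all subspaces of $L$ containing $x^0$.

Nevertheless $f$ is not $\mathcal H_{n-1}^0$-convex at $e=(0,\dots,0,1)$, where $f(e)=1$. Let $L\ni e$ be a plane through the origin, and let $a-Cd_L\le f$. The plane contains a line $T\subset\{x_n=0\}$ through the origin. Since $a\le0$ on $T$, the function $a$ is constant on $T$, and hence on $e+T$. By the choice of the nets, the distance from $(z^j,1)$ to $e+T$ tends to zero along a subsequence. Along it,
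$$0=f(z^j,1)\ge a(z^j,1)-Cd_L(z^j,1)\longrightarrow a(e).$$
Thus $E_Lf(e)\le0$ for all $L\in\mathcal G_{n-1}(e)$.

## 5 $\mathcal H_k$-convexity and $\mathcal H_{2k-1}^0$-convexity

By Theorem 4.3, an $\mathcal H_r^0$-convex function with $r\le n$ must be CAL. We now determine how large $r$ has to be when an $\mathcal H_k$-convex function meets this necessary condition.

**Theorem 5.1.** *Let $1\le k\le n$ and $r=\min(2k-1,n)$. Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be $\mathcal H_k$-convex and CAL, with $f(0)<+\infty$.*

(a) *The function $f$ is $\mathcal H_r^0$-convex at each $x^0\ne0$ for which its restriction to the segment $[0,x^0]$ is not a finite affine function.*

(b) *If $f$ is Lipschitz near the origin, then it is $\mathcal H_r^0$-convex at every point.*

*For all $2\le k\le n$, assertion* (b) *fails with $r-1$ in place of $r$, even for positively homogeneous piecewise linear functions.*

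The proof combines two minorants into one. Fix $e\ne0$, and for an affine function $A$ write $A'=A(e)-A(0)$.

**Proposition 5.2.** *Let $A_1,\dots,A_k,B_1,\dots,B_k$ be affine functions with $\min_iA_i\le f$ and $\min_jB_j\le f$. Suppose that $B_j'<\sigma\le A_i'$ for all $i,j$. Let $F_{ij}$ be the convex combination of $A_i$ and $B_j$ with $F_{ij}'=\sigma$. Then $E_Lf(e)\ge\min_{i,j}F_{ij}(e)$ for some $L\in\mathcal G_r(e)$.*

*Proof.* We have
$$\min_{i,j}F_{ij}\le\min_{i,j}\max(A_i,B_j)=\max\big(\min_iA_i,\ \min_jB_j\big)\le f.$$
Let $V$ be the span of the differences of the gradients of the $2k$ given functions. Then $\dim V\le2k-1$, and $V\not\subset e^\perp$ because $B_j'<A_i'$. Hence $W=V\cap e^\perp$ has dimension at most $\min(2k-2,n-1)=r-1$. Choose $L\in\mathcal G_r(e)$ inside $W^\perp$.

The gradients of the $F_{ij}$ differ by elements of $W$, so their linear parts agree on $L$. Let $a$ be an $F_{ij}$ with the least constant term. For large $C$ we have $a-Cd_L\le\min_{i,j}F_{ij}\le f$, and $a(e)=\min_{i,j}F_{ij}(e)$. □

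*Proof of Theorem 5.1.* We may assume $f(0)=0$. Write $e=x^0$.

(a) Put $\varphi(t)=f(te)$. There are two cases.

$1^0$. Let $\varphi(1/2)<+\infty$. Since $\varphi$ is convex and is not finite affine on $[0,1]$, we have $2\varphi(1/2)<\varphi(1)$. Take any real $c$ with $2\varphi(1/2)<c<\varphi(1)$.

Choose $h^+=\min_iA_i\in\operatorname{supp}(f,\mathcal H_k)$ with $h^+(e)>c$. The $A_i$ have a common constant term $b\le0$. Put $\sigma=\min_iA_i'$ and $M=\max_iA_i'$. Then $b+\sigma>c$, so $M\ge\sigma>c$. Fix $s>0$ so small that
$$b+\sigma-s(M-\sigma)>c.$$

Convexity gives $\varphi(-s)\ge-2s\varphi(1/2)>-sc$. Choose $h^-=\min_jB_j\in\operatorname{supp}(f,\mathcal H_k)$ with $h^-(-se)>-sc$. As $B_j(0)\le0$, we get $B_j'<c<\sigma$, so Proposition 5.2 applies. All the numbers $A_i(-se)$ and $B_j(-se)$ are at least $b-sM$. Therefore
$$F_{ij}(e)=F_{ij}(-se)+(1+s)\sigma\ge b+\sigma-s(M-\sigma)>c.$$
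Letting $c\uparrow f(e)$ and using Proposition 2.1, we obtain the assertion.

$2^0$. Let $\varphi(1/2)=+\infty$. Fix any $h^-=\min_jB_j\in\operatorname{supp}(f,\mathcal H_k)$. Take $M\ge h^-(e/2)$ with $2M>\max_jB_j'$. Choose $h^+=\min_iA_i\in\operatorname{supp}(f,\mathcal H_k)$ with $h^+(e/2)\ge M$. Since $A_i(0)\le0$, we have $A_i'\ge2M$. Proposition 5.2 applies with $\sigma=2M$, and
$$F_{ij}(e)=F_{ij}(e/2)+M\ge h^-(e/2)+M.$$
Letting $M\to+\infty$ gives the assertion.

(b) At the origin there is nothing to prove, since $\mathcal H_k^0(0)=\mathcal H_k$ and $k\le r$. By (a), it remains to consider $e\ne0$ with $f$ affine on $[0,e]$. Subtracting a linear function, we may assume $f=0$ on this segment. Let $B$ be a closed ball about $0$ on which $f$ is Lipschitz.

For $0<\varepsilon\le1$ put $f_\varepsilon=f+\varepsilon\|\cdot\|^2$. This function is CAL, and it is $\mathcal H_k$-convex because $\|\cdot\|^2$ is a supremum of affine functions. Part (a) applies to it at $e/2$, where it is positive. Thus there are $L_\varepsilon\in\mathcal G_r(e)$ and an affine $a_\varepsilon$ such that
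$$a_\varepsilon\le f_\varepsilon\text{ on }L_\varepsilon,\qquad a_\varepsilon(e/2)\ge0.$$
We may take the gradient of $a_\varepsilon$ in $L_\varepsilon$. We have
$$0\ge a_\varepsilon(0)=2a_\varepsilon(e/2)-a_\varepsilon(e)\ge-\varepsilon\|e\|^2.$$
Since the $f_\varepsilon$ are uniformly bounded above on $B$, the gradients are bounded as well.

Along some sequence $\varepsilon\to0$, therefore, $a_\varepsilon\to a$ and $P_{L_\varepsilon}\to P_L$ with $L\in\mathcal G_r(e)$. The limit satisfies $a(0)=0$ and $a(e)=2a(e/2)\ge0$. For $y\in L\cap B$, passing to the limit in $a_\varepsilon(P_{L_\varepsilon}y)\le f_\varepsilon(P_{L_\varepsilon}y)$ gives $a(y)\le f(y)$. By Proposition 4.1(c), $a\in\mathcal A_L(f)$. Hence $E_Lf(e)\ge0=f(e)$, as required.

*Sharpness.* Let $k\ge2$. Write points of $\mathbb R^{2k-1}$ as $x=(u_1,\dots,u_{k-1},v_1,\dots,v_k)$, and let $\operatorname{med}x$ be the median of the coordinates. Define
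$$p(x)=\max\big(\operatorname{med}x,\ \min(0,u_1,\dots,u_{k-1})\big).$$
The median is the maximum, over all sets of $k$ coordinates, of their minimum. Hence $p$ is $\mathcal H_k$-convex, positively homogeneous and piecewise linear. The median is odd, so $p(x)+p(-x)\ge0$ and $p$ is CAL. Let $x^0$ have all $u_i=1$ and all $v_j=-1$. Then $p=0$ near $x^0$.

We claim that each two-dimensional subspace $L\ni x^0$ contains a point $y$ with $p(y)<0$. Take $w\in L\setminus\mathbb Rx^0$.

- If the $u$-coordinates of $w$ are not all equal, choose $t$ so that $w+tx^0$ has $u$-coordinates of both signs and no zero coordinate. One of $\pm(w+tx^0)$ has negative median and can serve as $y$.
- If they are all equal, subtract a multiple of $x^0$ to make them zero. Changing the sign of $w$ if necessary, we may assume that some $v_j<0$. For small $t>0$, the point $y=w-tx^0$ has all its $u$-coordinates and at least one $v$-coordinate negative. Hence $p(y)<0$.

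Suppose that there were two-dimensional subspaces $L_\nu\ni x^0$ and affine functions $a_\nu\le p$ on $L_\nu$ with $a_\nu(x^0)\to0$. Pass to a subsequence with $P_{L_\nu}\to P_L$. Take $y\in L$ with $p(y)<0$, scaled so that $p(x^0-y)=0$, and put $y^\nu=P_{L_\nu}y$. The point $x^0$ is the midpoint of $2y^\nu$ and $2(x^0-y^\nu)$, so
$$a_\nu(x^0)\le p(y^\nu)+p(x^0-y^\nu)\longrightarrow p(y)<0.$$
This is a contradiction, so no such sequence exists.

If $n\le2k-1$, let $f$ be the restriction of $p$ to an $n$-dimensional subspace containing $x^0$. The members of $\mathcal G_{r-1}(x^0)$ are then two-dimensional. If $n>2k-1$, let $f$ be $p$ applied to the first $2k-1$ coordinates. Each member of $\mathcal G_{r-1}((x^0,0))$ then has codimension $2k-3$, so it meets $\mathbb R^{2k-1}\times\{0\}$ in dimension at least two. In both cases $\mathcal H_{r-1}^0$-convexity of $f$ would, by Proposition 2.1, produce a sequence of the kind just excluded. □

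## 6 Comments

The loss from $k$ to $2k-1$ disappears when $f$ has an ordinary subgradient at the origin. To see this, normalize so that $f\ge0=f(0)$. At points where $f$ vanishes, the zero function is a suitable minorant. Elsewhere it suffices to consider minorants $h=\min_i\langle l^i,\cdot\rangle+b$ with $h(x^0)>0$. Then $b\le0$ and $\sigma=\min_i\langle l^i,x^0\rangle>0$. With $\theta_i=\sigma/\langle l^i,x^0\rangle\in(0,1]$ we get
$$\min_i\langle\theta_il^i,\cdot\rangle+b\le\min_i\theta_i\big(\langle l^i,\cdot\rangle+b\big)\le\max(h,0)\le f.$$
The function on the left belongs to $\mathcal H_k^0(x^0)$ and equals $h$ at $x^0$. For such $f$, therefore, Theorem 3.1 characterizes $\mathcal H_k$-convexity as well. It also follows that the function in Example 4.5 is not even $\mathcal H_{n-1}$-convex.

Theorem 4.4 explains Example 4.2 of [6]. That function is continuous and is linear on every line through the origin, but it is not uniformly lsc on the coordinate axes.

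The identity $E_Lf=J_Lf_L$ also holds for $L=\{0\}$. In that case it says that a tempered lsc function is recovered at the origin from its minorants $b-C\|\cdot\|$. This case is known from the work of Gorokhovik and Tykoun on convexity with respect to Lipschitz concave functions [7]; see also [5].

Like the theorem it improves, Theorem 3.1 still involves a choice of subspace when $1<k<n$. Once the subspace is chosen, no subgradient or calmness constant has to be found. Example 4.5 shows that the reduced function cannot in general be replaced by the restriction of $f$ to that subspace.
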